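# Compromise Shortest Paths in Monotone Norms: Tight Running Time Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compromise solution of a problem with $k$ criteria is a feasible solution that is closest to the ideal point in a chosen norm. Büsing, Goetzmann and Matuschke gave approximation schemes for compromise paths and spanning trees. They asked whether such solutions can be found without approximating the Pareto set. We determine how far the dependence on $\varepsilon$ in their scheme for paths can be improved.

Fix $k$ and any monotone norm that is computable in polynomial time and is not linear on the nonnegative orthant. We associate with it a geometric quantity $\kappa(\varepsilon)$, its *resolution*. Under the randomized Strong Exponential Time Hypothesis (SETH), $(1+\varepsilon)$-approximate compromise paths or spanning trees cannot be found in time $\kappa(\varepsilon)^{1-\delta}|I|^{O(1)}$ for any $\delta>0$. For paths we give a randomized algorithm with running time $\kappa(\varepsilon)^{1+\delta}|I|^{O(1)}$. Neither result assumes smoothness or curvature.

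For paths, the optimal exponent of $1/\varepsilon$ under SETH is therefore $k-1$ for the cornered norms. For $\ell^p$ it rises from $(k-1)/2$ at fixed $p>1$ to $k-1$ at $p\approx1/\varepsilon$. With two criteria, every rational number in $[1/2,1]$ is the exponent of some norm.

**Keywords:** Compromise Solutions, Approximation Schemes, Fine-Grained Complexity, Macbeath Regions

## 1 Introduction

### 1.1 Motivation

Compromise solutions, which go back to Yu [13], select from a possibly exponential Pareto set a point nearest to the vector of individual optima. The norm is left to the user. Büsing, Goetzmann and Matuschke [6] studied the $\ell^p$-norms and the cornered norms. For the multicriteria shortest path problem (M-SP) and spanning tree problem (M-MST), they obtained an FPTAS in the cornered norms and a $(4+\varepsilon)$-approximation in $\ell^p$. They noted that their schemes essentially approximate the whole Pareto set, and asked for a *direct* algorithm.

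If polynomial time is the only goal, the norm hardly matters. For paths, rounding all criteria but one gives a dynamic program with running time $\varepsilon^{-(k-1)}|I|^{O(1)}$ in every monotone norm; see [2] for schemes of this kind in $\ell^\infty$. The later paper [7] adds the norm of the ideal point to the objective and proves polynomial equivalence with Pareto approximation. On the negative side, Abboud et al. [1] proved SETH lower bounds for Subset Sum and for bicriteria paths. These results do not tell us what a given norm costs. We show that for paths this cost is determined by a single volume.

The volume is that of a variant of Macbeath's regions [11]. Coverings by such regions are due to Ewald, Larman and Rogers [9], and they were used for range searching lower bounds in [5]. Closest to our algorithm is the work of Arya, da Fonseca and Mount [4]. They recurse into Macbeath regions to compute, in nearly optimal time, approximations of a convex body with the square-root size known from Dudley [8]. Our dynamic program must instead handle a nonconvex union of translates of an arbitrary cone. The covering lemma that makes this possible (Lemma 3.2) is our main tool. We also use Monge's classical exchange of the endpoints of crossing segments, and portals in the spirit of [3]. The lower bound starts from the reduction in [1].

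### 1.2 Definitions and Notations

The number $k\ge2$ of criteria is fixed, and hidden constants may depend on it. An instance $I$ consists of a multigraph, integral edge costs $c(e)\in\mathbb Z^k$ and rational weights $\lambda\ge0$. For M-SP it also has terminals $s,t$, the graph is directed, and no criterion has a negative cycle. All criteria are minimized. The encoding length $|I|$ includes that of $\varepsilon$.

The ideal point is given by $y_j^*=\min_P c_j(P)$, where $P$ ranges over the feasible solutions. A compromise solution minimizes $\|\lambda\circ(c(P)-y^*)\|$, where $\circ$ is the componentwise product. Approximation ratios refer to this distance, whose minimum is OPT.

We write $\mathbb 1$ for the all-ones vector, $e_j$ for the unit vectors, and $Q=[-1,1]^k$. The operations $|w|$, $w^+$ and $w^-$ act componentwise, with $w=w^+-w^-$.

**Assumptions:** By SETH we mean that for every $\beta>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\beta)\nu})$. A randomized approximation algorithm must succeed with probability at least $2/3$.

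### 1.3 Considered Norms

We call a norm *admissible* if it has two properties. It is monotone, meaning that $0\le y\le y'$ implies $\|y\|\le\|y'\|$. It can also be evaluated at rational points up to error $2^{-b}$, in time polynomial in $b$ and the encoding length.

A norm is *additive* if it is linear on $\mathbb R^k_{\ge0}$. For additive norms, scalarization finds an exact compromise solution.

**Definition 1.1 (Resolution).** *For $y>0$ and $0<\varepsilon\le2$ let*
$$M(y,\varepsilon)=\{\xi\in Q:\ \|y+y\circ\xi\|+\|y-y\circ\xi\|\le(2+\varepsilon)\|y\|\}.$$
*The resolution of the norm is*
$$\kappa(\varepsilon)=\sup_{y>0}\frac{\operatorname{vol}Q}{\operatorname{vol}M(y,\varepsilon)}.$$

Thus $1/\kappa(\varepsilon)$ is the worst-case probability that the norm looks linear, up to $\varepsilon$, along a random relative perturbation.

Rescaling the coordinates by powers of two changes neither $\kappa$ nor the computational problem. We therefore assume $1\le\|e_j\|\le2$, so that $\|y\|_\infty\le\|y\|\le2\|y\|_1$ for $y\ge0$. The $\ell^p$-norms and the cornered norms $\|y\|_\infty+\frac1p\|y\|_1$ satisfy this for all $p\in[1,\infty]$.

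### 1.4 Basic Properties

**(i)** The set $M(y,\varepsilon)$ is convex and symmetric about $0$. Convexity of the norm gives $\theta M(y,\varepsilon)\subseteq M(y,\theta\varepsilon)$ for $0<\theta\le1$. Hence $\kappa(\varepsilon)\le\kappa(\theta\varepsilon)\le\theta^{-k}\kappa(\varepsilon)$.

**(ii)** We have $\pm\mathbb 1\in M(y,\varepsilon)$. So if $M(y,\varepsilon)$ contains $\rho Q$, its volume is $\Omega(\rho^{k-1})$. By monotonicity we may take $\rho=\varepsilon/2$, and hence $\kappa(\varepsilon)=O(\varepsilon^{-(k-1)})$.

**(iii)** Every fixed non-additive norm has $\kappa(\varepsilon)=\Omega(\varepsilon^{-1/2})$.

To see (iii), choose a segment $a+[-1,1]u$ in the open orthant on which $h(x)=\|a+xu\|$ has $h(1)+h(-1)-2h(0)=\gamma>0$. For every positive integer $L$,
$$\gamma=\sum_{|i|<L}(L-|i|)\Big(h(\tfrac{i+1}L)+h(\tfrac{i-1}L)-2h(\tfrac iL)\Big).$$
One of these second differences is at least $\gamma/L^2$. Take $L$ to be a small constant times $\varepsilon^{-1/2}$. At the corresponding point $y$, the set $M(y,\varepsilon)$ misses a vector of length $O(\sqrt\varepsilon)$. Being convex and symmetric, it lies in a slab of width $O(\sqrt\varepsilon)$.

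**Structure of the paper.** Section 2 proves the SETH lower bound for M-SP and M-MST in every admissible non-additive norm. Section 3 gives the matching randomized algorithm for M-SP. Section 4 evaluates $\kappa$ for the norms of [6] and returns to the question of direct algorithms.

## 2 How Fast an Approximation Scheme Can Be

**Theorem 2.1.** *Assume SETH. Fix $k\ge2$, an admissible non-additive norm and $\delta>0$. No randomized algorithm computes $(1+\varepsilon)$-approximate compromise solutions for M-SP, or for M-MST, in time $\kappa(\varepsilon)^{1-\delta}|I|^{O(1)}$.*

*This holds even if the costs are nonnegative, $\lambda=\mathbb 1$, $y^*=0$, and the graph is a path with at most three parallel copies of each edge.*

The idea is to find about $\kappa(\varepsilon)$ lattice points among which the norm clearly prefers the central one.

An *$(n,\varepsilon)$-grid* consists of a nonzero $y\in\mathbb N^k$, an integral matrix $W$ with columns $w_1,\dots,w_{k-1}$, and positive integers $B_1,\dots,B_{k-1}$, such that
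$$2n\sum_i(B_i-1)|w_i|\le y,\tag{2.1}$$
$$\|y+Wz\|>(1+\varepsilon)\|y\|\quad\text{for all integral }z\ne0\text{ with }|z_i|\le n(B_i-1).\tag{2.2}$$
Its *size* is $\prod_iB_i$.

**Lemma 2.2.** *For $\varepsilon\le1/2$ there is an $(n,\varepsilon)$-grid of size $\Omega(\kappa(\varepsilon)/n^{k-1})$ whose numbers have absolute value $O(n/\varepsilon^2)$ and which satisfies (2.2) even with the factor $1+2\varepsilon$. The constants depend only on $k$.*

*Proof.* Choose $y>0$ with $\|y\|=1$ such that $M=M(y,\varepsilon)$ has volume $O(1/\kappa(\varepsilon))$. Let $f(\xi)=\|y+y\circ\xi\|$ on $Q$, and consider its $\varepsilon$-subdifferential
$$D=\{\ell:\ f(\xi)\ge1+\ell^{\mathsf T}\xi-\varepsilon\text{ for all }\xi\in Q\}.$$
Since $f\le2$ and $f(-\mathbb 1)=0$, every $\ell\in D$ satisfies $\|\ell\|_1\le3/2$ and $\ell^{\mathsf T}\mathbb 1\ge1/2$. The set $D$ is a convex body, and by [12, §23] its support function is
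$$\psi(\xi)=\inf\Big\{\frac{f(x\xi)-1+\varepsilon}{x}:\ x>0,\ x\xi\in Q\Big\}.$$

We claim that $\psi(\xi)+\psi(-\xi)\ge\varepsilon$ for $\xi\notin M$. For feasible $x,x'$, the sum
$$\frac{f(x\xi)-1}{x}+\frac{f(-x'\xi)-1}{x'}$$
is nonnegative by convexity. If $\min\{x,x'\}\le1$, the remaining terms $\varepsilon/x+\varepsilon/x'$ give the claim. Otherwise $\xi\in Q$, and the displayed sum is at least $f(\xi)+f(-\xi)-2>\varepsilon$.

Let $\ell$ be the centroid of $D$ and let $H=\ell^\perp$. Minkowski's centroid inequality states that
$$\psi(\xi)-\ell^{\mathsf T}\xi\ge\frac{\psi(\xi)+\psi(-\xi)}{k+1}.$$
As $\psi$ is positively homogeneous, we obtain
$$f(\xi)\ge1+\psi(\xi)-\varepsilon\ge1+3\varepsilon\quad\text{for }\xi\in(Q\cap H)\setminus4(k+1)M.\tag{2.3}$$

The point $\mathbb 1\in M$ has distance at least $1/3$ from $H$. Hence $M\cap H$ has $(k-1)$-dimensional volume $O(1/\kappa(\varepsilon))$. Let $u_1,\dots,u_{k-1}$ be the semi-axes of its inscribed John ellipsoid, multiplied by $5(k+1)\sqrt k$. No nonzero integral combination of the $u_i$ lies in $4(k+1)M$. Their lengths lie between $\Omega(\varepsilon)$ and $O(1)$, and the product of the lengths is $O(1/\kappa(\varepsilon))$.

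Set $B_i=\lceil1/(4kn\|u_i\|_2)\rceil$ and $w_i=y\circ u_i$. This gives the claimed size and (2.1). By (2.3), we have $\|y+Wz\|\ge1+3\varepsilon$ for all $z$ in (2.2).

Finally multiply $y$ and $W$ by $Cn/\varepsilon^2$, round $y$ up and round $W$ towards zero. This preserves (2.1) and changes each norm in (2.2) by $O(n/\varepsilon)$. For a large constant $C$ the error is at most $\varepsilon/4$ in the original scale, so the factor $1+2\varepsilon$ remains. ∎

**Lemma 2.3.** *Given an $(n,\varepsilon)$-grid of size greater than $T$, a Subset Sum instance with $n$ items and target $T$ can be decided from $(1+\varepsilon)$-approximate solutions to at most $n^{k-1}$ instances of the form in Theorem 2.1.*

*Proof.* We may assume that all items $a_j$ are at most $T$. Let $d_j$ be the digit vector of $a_j$ in the mixed radix system $B_1,\dots,B_{k-1}$. A set $S$ of items has sum $T$ exactly if $\tau=\sum_{j\in S}d_j$ satisfies
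$$\sum_i\tau_iB_1\cdots B_{i-1}=T.$$
This equation has at most $n^{k-1}$ solutions with $0\le\tau_i\le n(B_i-1)$, because the earlier entries determine $\tau_i$ modulo $B_i$.

For each solution $\tau$ we build a path with $n+1$ links.

- Link $j\le n$ has two edges, with costs $(Wd_j)^+$ and $(Wd_j)^-$. The first stands for taking item $j$.
- The last link has a main edge of cost $y-W\tau-\sum_j(Wd_j)^-$, which is nonnegative by (2.1). It has two further edges, with costs $5\|y\|_1e_1$ and $5\|y\|_1e_2$.

Spanning trees and end-to-end paths coincide in this graph. In each criterion every link has an edge of cost zero, so $y^*=0$. A solution that avoids the main edge has value greater than $2\|y\|$. A solution that uses it and takes the set $S$ has cost
$$y+W\Big(\sum_{j\in S}d_j-\tau\Big).$$
If some $S$ has digit sum $\tau$, then $\mathrm{OPT}\le\|y\|$. By (2.2), every $(1+\varepsilon)$-approximation then exhibits such a set. ∎

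*Proof of Theorem 2.1.* We use the reduction behind the main theorem of [1]. For any fixed clause width and $\gamma>0$, it maps a formula on $\nu'$ variables, in time $2^{\gamma\nu'}\mathrm{poly}(\nu')$, to at most $2^{\gamma\nu'}$ Subset Sum instances. Each has at most $n=O(\nu')$ items and a target of at most $T_0=2^{(1+\gamma)\nu'}$. The formula is satisfiable if and only if one of these instances is solvable.

Suppose the algorithm exists, where we may assume $\delta<1$. Given a formula on $\nu$ variables, put $\gamma=\delta/4$ and $\nu'=\lfloor\beta\nu\rfloor$ for a constant $\beta>0$ chosen below.

We first find one grid of size greater than $T_0$. For $\varepsilon=\frac12,\frac14,\dots$ we try all candidates within the bounds of Lemma 2.2. The gap between $1+\varepsilon$ and $1+2\varepsilon$ lets us certify (2.2) from approximate norm values. By Lemma 2.2 and (i), the search stops at an $\varepsilon$ with $\kappa(\varepsilon)=O(n^{k-1}T_0)$. By (iii), it takes time $(n/\varepsilon)^{O(1)}=2^{O(\nu')}\mathrm{poly}(\nu)$. The constant in the exponent does not depend on the clause width. Choose $\beta$ so that this time is at most $2^{\nu/2}\mathrm{poly}(\nu)$.

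Now enumerate the assignments of $\nu-\nu'$ variables. Apply the reduction to each remaining formula, and then Lemma 2.3, always with the same grid. Proposed subsets are verified, so errors are one-sided. The time for this part is
$$2^{\nu-\nu'}\,2^{\gamma\nu'}\,T_0^{1-\delta}\,\mathrm{poly}(\nu)\le2^{(1-\beta\delta/2)\nu}\,\mathrm{poly}(\nu).$$
The saving is independent of the clause width, which contradicts SETH. ∎

**Remark.** Since $y^*=0$ in these instances, the bound also holds for the modified objective of [7].

## 3 A Matching Algorithm for Shortest Paths

**Theorem 3.1.** *Fix $k$ and $\delta>0$. For every admissible norm, a randomized algorithm computes a $(1+\varepsilon)$-approximate compromise solution for M-SP in time $\kappa(\varepsilon)\,\varepsilon^{-\delta}|I|^{O(1)}$. Apart from $\kappa$, the bound depends on the norm only through the time needed to evaluate it.*

By (iii), this gives running time $\kappa(\varepsilon)^{1+\delta}|I|^{O(1)}$ for every fixed admissible non-additive norm and every $\delta>0$.

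The algorithm is a dynamic program with about $\kappa(\varepsilon)$ random states. Comparing all pairs of states would take quadratic time. Sections 3.1 and 3.2 reduce this to nearly linear time.

We use one algorithmic result from [10, Chapter 4]. Suppose a convex body in fixed dimension is symmetric about a known point and is given by a weak membership oracle, together with inner and outer radii. Then one can compute, in polynomial time, concentric inner and outer ellipsoids that differ by a constant scaling factor. We call this *rounding* the body. It gives the volume of the body and of its projections up to constant factors.

### 3.1 Covering Order Intervals

Let $\mathcal C\subset\mathbb R^d$ be a closed pointed convex cone with nonempty interior. Write $a\preceq b$ if $b-a\in\mathcal C$. The *interval* $[p,q]=\{x:p\preceq x\preceq q\}$ is compact, convex and symmetric about $(p+q)/2$. Its dilation about this center by a factor $\alpha>0$ is again an interval:
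$$[p,q]^\alpha=\Big[p-\tfrac{\alpha-1}2(q-p),\ q+\tfrac{\alpha-1}2(q-p)\Big].$$
This formula shows that $K\subseteq K'$ implies $K^\alpha\subseteq K'^\alpha$ for intervals $K,K'$ and $\alpha\ge1$.

Let $K$ be a convex body and fix a direction. If $c$ is the length of a longest chord in this direction and $P$ is the volume of the orthogonal projection along it, then
$$cP/d\le\operatorname{vol}K\le cP.\tag{3.1}$$
For intervals of positive volume it follows that
$$K\subseteq K',\quad\operatorname{vol}K'\le V\operatorname{vol}K\quad\Longrightarrow\quad K'\subseteq K^{2dV}.\tag{3.2}$$
Indeed, by (3.1) each chord of $K'$ is at most $dV$ times as long as the parallel central chord of $K$, and the center of $K$ lies in $K'$.

**Lemma 3.2.** *Let $0<\gamma<1$, and let $\theta>0$ be sufficiently small in terms of $d$ and $\gamma$. Let $J=[p,q]$, where $\Delta=q-p$ is interior to $\mathcal C$. Let $A,B\subseteq J$ be finite sets with $a+\theta\Delta\not\preceq b$ for all $a\in A$, $b\in B$. Then there are intervals $J_i=[p_i,q_i]\subseteq J^{1/\theta}$ such that*

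*(a) whenever $a\preceq b+\theta\Delta$, some $J_i$ contains $[a-\theta\Delta,\ b+\theta\Delta]$;*

*(b) $q_i-p_i\succeq\theta\Delta$ for every $i$;*

*(c) $\sum_i\operatorname{vol}J_i\le\theta^{1-\gamma}\operatorname{vol}J$.*

*Proof.* Let $\mathcal F$ consist of the nonempty intervals $[a-\theta\Delta,b+\theta\Delta]$, over *all* pairs in $A\times B$. Let $U\subseteq J^3$ be their union.

*The union is thin.* If $x$ and $x+h\Delta$ lie in $U$, then $a+(h-2\theta)\Delta\preceq b$ for some $a\in A$ and $b\in B$. The hypothesis forces $h<3\theta$. Applying (3.1) to $J^3$ in direction $\Delta$ gives
$$\operatorname{vol}U\le d\,3^d\,\theta\operatorname{vol}J.\tag{3.3}$$

*Overlapping intervals can be merged.* Let $K_1=[p',q']$ and $K_2=[p'',q'']$ belong to $\mathcal F$, and suppose $x\in K_1^{1/2}\cap K_2^{1/2}$. Then $x-p'\succeq(q'-p')/4$ and $q''-x\succeq(q''-p'')/4$. So $K=[p',q'']$ contains $x$ and belongs to $\mathcal F$. Both $q'-p'$ and $q''-p''$ are $\preceq4(q''-p')$, and therefore
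$$K_1\cup K_2\subseteq K^9.\tag{3.4}$$

*Selection.* Put $V=\theta^{-\gamma/(2d)}$. Call $K\in\mathcal F$ *saturated* if every $K'\in\mathcal F$ with $K\subseteq K'^9$ satisfies $\operatorname{vol}K'\le V\operatorname{vol}K$.

Start from an interval as in (a). While it is not saturated, replace it by a violating $K'$. The volume starts at no less than $\theta^d\operatorname{vol}J$ and never exceeds $3^d\operatorname{vol}J$. Hence there are at most $m=\lceil4d^2/\gamma\rceil$ replacements. The initial interval lies in the $9^m$-dilation of the final one.

Among the final intervals choose a maximal family $K_1,K_2,\dots$ whose halves $K_i^{1/2}$ are pairwise disjoint. Set $J_i=K_i^\alpha$ with $\alpha=2d\,9^{m+d}V$.

Let $K'$ be any final interval. Its half meets the half of some $K_i$. Let $K$ be their merger from (3.4). Since $K_i$ is saturated, $\operatorname{vol}K^9\le9^dV\operatorname{vol}K_i$. By (3.2),
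$$K'\subseteq K^9\subseteq K_i^{2d\,9^dV}.$$
This proves (a). Each $J_i$ contains an initial interval, which proves (b). Finally, disjointness and (3.3) give
$$\sum_i\operatorname{vol}J_i\le(2\alpha)^d\operatorname{vol}U=O_{d,\gamma}(\theta^{1-\gamma/2})\operatorname{vol}J.$$
For small $\theta$ this implies (c), and also $J_i\subseteq J^{3\alpha}\subseteq J^{1/\theta}$. ∎

### 3.2 Dominance Queries

Let $g\ge0$ be a sublinear function on $\mathbb R^k$ that is computable in the sense of Section 1.3 and satisfies
$$g(w)\le4k\|w\|_\infty,\qquad g(w)+g(-w)\ge\|w\|_1.\tag{3.5}$$
Take $d=k+1$ and $\mathcal C=\{(w,h):g(w)\le h\}$. Let $\mathbf v=(0,\dots,0,1)$ be the vertical unit vector. The *shadow* of a set is its projection to $\mathbb R^k$, and its *area* is the volume of the shadow. The interval $J_0=[-25k\mathbf v,25k\mathbf v]$ contains $[-5,5]^k\times[0,3]$ and has diameter $O(1)$.

For parameters $\eta,\mu_0\in(0,\frac12]$, call $[a,b]$ *large* if $a+\eta\mathbf v\preceq b$ and $\operatorname{area}[a,b]\ge\mu_0$.

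**Lemma 3.3.** *Fix $0<\gamma\le1/4$. There is an algorithm that takes finite rational sets $A,B\subseteq J_0$ and answers some of the queries $b\in B$ with a point $a\in A$ satisfying $a\preceq b$. It answers every $b$ for which some $[a,b]$ with $a\in A$ is large.*

*There is a family $\mathcal J$ of $\eta^{-O(1)}$ intervals, independent of $A$ and $B$ and each containing a ball of radius $\eta^{O(1)}$, with the following property. If every $J\in\mathcal J$ contains at most $\rho(\operatorname{area}J+\mu_0)$ points of $A\cup B$, the running time is $\rho\,\eta^{-4d\gamma}$ times a polynomial in the bit length of the numbers.*

*Proof.* Fix a small rational $\theta$ as in Lemma 3.2, and put $\tau=\theta/20$. Let $D$ be the least integer with $\theta^{D/2}<(\eta/(50k))^d$. Then $\theta^{-D}=O(\eta^{-2d})$.

The algorithm is recursive and stops at depth $D$. A node is an interval $J=[p,q]$ together with lists of points of $A$ and $B$ that lie in it. The root is $J_0$ with the full lists. Write $\Delta=q-p$.

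*Precision.* Every child of $J$ will lie in $J^{2/\theta}$ and contain a translate of $J^{\theta/2}$. So all nodes have inner and outer radii $\eta^{\pm O(1)}$. We may therefore take all endpoints from one binary grid of width $\eta^{O(1)}$. Let $\mathcal J$ consist of all grid intervals that obey the resulting bounds on position and size.

Evaluating $g$ to precision $\eta^{O(1)}$ provides a *test* for $x\preceq x'$ at the node $J$. The test accepts only if $x\preceq x'$, and it always accepts if $x+\tau\Delta\preceq x'$.

By rounding $J$ we obtain a set $\Gamma\subseteq J^{2/\theta}$ of constantly many grid points. To each $x\in J^{1/\theta}$ we can assign a point $\hat x\in\Gamma$ with $\hat x-\tau\Delta\preceq x\preceq\hat x+\tau\Delta$. In a list, we choose one *representative* for each value of $\hat x$ that occurs.

*Step 1: Answer the easy queries.* Test every query against every representative of $A$, and remove the answered queries from the list. If $a+\theta\Delta\preceq b$, the representative of $a$ passes. The remaining lists thus satisfy the hypothesis of Lemma 3.2. Choose representatives for the remaining queries.

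*Step 2: Find the children.* Mark a pair $(a',b')$ of representatives if the test accepts $a'\preceq b'+5\tau\Delta$. Search the constantly many families of intervals $[p_i,q_i]$ with endpoints in $\Gamma$ for one that passes three checks:

- For each marked pair there is an $i$ for which the tests accept $p_i+\frac\theta2\Delta\preceq a'$ and $b'+\frac\theta2\Delta\preceq q_i$.
- For each $i$, the test accepts $p_i+\frac\theta2\Delta\preceq q_i$.
- The lower volume estimates sum to at most $2^d\theta^{1-\gamma}$ times the upper volume estimate of $J$.

Such a family exists. Take the intervals $J_i$ of Lemma 3.2 and move their endpoints to $\Gamma$. Properties (a) and (b) leave enough slack for the first two checks. The moved interval lies in $J_i^2$, so (c) gives the third.

*Step 3: Recurse.* Give each child the list entries that pass the tests for membership in it. Discard a child if its lists are empty or if its upper area estimate is below $\mu_0$.

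*Correctness.* Suppose $a\preceq b$ are in the lists after Step 1. Their representatives satisfy $a'\preceq b'+4\tau\Delta$, so the pair is marked. Hence some child satisfies
$$p_i+(\tfrac\theta2-2\tau)\Delta\preceq a\preceq b\preceq q_i-(\tfrac\theta2-2\tau)\Delta.$$
This child receives both points and contains $[a,b]$. If $[a,b]$ is large, the child is not discarded.

The children have total volume $O(\theta^{1-\gamma})\operatorname{vol}J$, with a constant that depends only on $d$. For small $\theta$, each of them has volume at most $\theta^{1/2}\operatorname{vol}J$. A large interval has volume at least $(\eta/(50k))^d\operatorname{vol}J_0$, so it does not fit into a node of depth $D$. Therefore $b$ is answered before that depth.

*Running time.* The longest vertical chord of a child is at least $\theta/2$ times that of $J$. By (3.1), the children have total area at most
$$\frac{2d}{\theta}\,O(\theta^{1-\gamma})\operatorname{area}J\le\theta^{-2\gamma}\operatorname{area}J.$$
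The total area at any depth is thus $O(\theta^{-2\gamma D})=O(\eta^{-4d\gamma})$. Each processed node has area $\Omega(\mu_0)$, and hence $O(\rho\operatorname{area}J)$ list entries. It takes polynomial time per entry. Summing over the $D$ depths completes the proof. ∎

### 3.3 Estimating the Resolution

The algorithm has to know how many states to use. Here and below, random points are taken from a binary grid. Every convex set that we need to hit or count contains a ball of radius $(\varepsilon/|I|)^{O(1)}$. With $O(\log(|I|/\varepsilon))$ bits, its number of grid points is proportional to its volume up to a factor of two.

**Lemma 3.4.** *Let $\varepsilon\le1/2$ be a power of two. In time $\kappa(\varepsilon)\,\mathrm{polylog}(1/\varepsilon)$ one can compute $\mu=\Omega(1/\kappa(\varepsilon))$ such that, with probability at least $0.9$, we have $\mu\le\operatorname{vol}M(y,\varepsilon)$ for all $y\in[\varepsilon,3]^k$.*

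*Proof.* We first compare nearby points. Let $\eta\le1$ and $y'=y+w$ with $w\in\frac12y\circ M(y,\eta)$. For $u\in y'\circ M(y',\eta)$, the point $y\pm u/2$ is the midpoint of $y'\pm u$ and $y-w$. Hence
$$\|y+\tfrac u2\|+\|y-\tfrac u2\|\le(1+\tfrac\eta2)\|y+w\|+\|y-w\|\le(2+2\eta)\|y\|.$$
It follows that $u/4\in y\circ M(y,\eta)$. As $y'\ge y/2$, we get $\operatorname{vol}M(y',\eta)\le8^k\operatorname{vol}M(y,\eta)$.

Let $m(\eta)$ be the infimum of $\operatorname{vol}M(y,\eta)$ over $y\in[\varepsilon,3]^k$. We compute lower bounds $\mu_\eta$ on $m(\eta)$ for $\eta=2,1,\frac12,\dots,\varepsilon$, starting from $\mu_2=m(2)=2^k$.

Given $\mu_{2\eta}$, draw $\mathrm{polylog}(1/\varepsilon)/\mu_{2\eta}$ points $y'$ from $[\varepsilon/2,8]^k$. Each coordinate is uniform in a randomly chosen range $[2^i,2^{i+1}]$. Round each body $M(y',\eta)$. Let $\mu_\eta$ be the smallest lower volume estimate, divided by $2\cdot8^k$. We always have $\mu_\eta=\Omega(1/\kappa(\eta))$, which gives the running time.

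Suppose $\mu_{2\eta}\le m(2\eta)$. Fix $y\in[\varepsilon,3]^k$ with $\operatorname{vol}M(y,\eta)\le2m(\eta)$. By (i), this volume is at least $2^{-k}\mu_{2\eta}$. So each sample lands in $y+\frac12y\circ M(y,\eta)$ with probability $\Omega(\mu_{2\eta}/\log^k(2/\varepsilon))$. If one does, the comparison above gives $\mu_\eta\le m(\eta)$. A union bound over the rounds finishes the proof. ∎

### 3.4 The Dynamic Program

*Proof of Theorem 3.1.* By (i), it suffices to reach the ratio $1+O(\varepsilon)$ when $\varepsilon\le1/(2k+5)$ is a power of two.

*Reduced costs.* Let $n$ be the number of vertices. Delete those not reachable from $s$, and let $\mathrm{dist}_j$ be the distance from $s$ in criterion $j$. For an arc $e=(u,v)$ put
$$r_j(e)=\lambda_j\big(c_j(e)+\mathrm{dist}_j(u)-\mathrm{dist}_j(v)\big)\ge0.$$
Every $s$-$t$-path has $r(P)=\lambda\circ(c(P)-y^*)$. Minimize $\|r(P)\|_1$ by a shortest path computation. If the minimum is zero, we are done. Otherwise scale it to one, so that $1/k\le\mathrm{OPT}\le2$.

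Add a new source, joined to $s$ by an arc with $r=\varepsilon\mathbb 1$, and add a loop with $r=0$ at $t$. An optimal path becomes a walk with exactly $n$ arcs. Its total $\hat y$ lies in $[\varepsilon,3]^k$ and satisfies $\|\hat y\|\le\mathrm{OPT}+2k\varepsilon$.

Try all vectors $\sigma\in[\varepsilon,2]^k$ of powers of two. One of them satisfies $\sigma\le\hat y\le2\sigma$. Put $z_j(e)=r_j(e)/\sigma_j$ and delete the arcs with $z(e)\notin[0,2]^k$. Define
$$g(w)=\|\sigma\circ w^+\|+\|w^-\|_1.$$
This function is sublinear and satisfies (3.5). Every walk $P$ has $g(z(P))=\|r(P)\|$.

*The program.* We pay for $z(P)$ in $n$ installments. A state records the amount paid minus the amount incurred so far. Take $\mu$ from Lemma 3.4, and set
$$\eta=\varepsilon/n,\qquad\mu_0=\mu/(4n)^k,\qquad N=\lceil C\log(|I|/\varepsilon)/\mu_0\rceil$$
for a large constant $C$. The set $X$ of *portals* consists of $0$ and $N$ independent uniform points of $[-3,3]^k$.

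We compute values $F_i(v,x)\in[0,3]\cup\{\infty\}$ for $0\le i\le n$, vertices $v$ and portals $x$. Initially $F_0$ is zero at the new source with portal $0$, and infinite elsewhere.

In step $i$, for each arc $e=(u,v)$, let $A$ consist of the points $(x-z(e),F_{i-1}(u,x))$ of finite height. For all $x'\in X$ simultaneously, run a binary search for a height $h$ among the multiples of $\eta$ in $[0,3]$. Each round is one call of Lemma 3.3 with the queries $(x',h)$, and the search moves down when the query is answered. Let $F_i(v,x')$ be the least answered height over all arcs into $v$, and store the answer.

*Soundness.* An answer certifies that $g(x'-x+z(e))\le h-F_{i-1}(u,x)$. Tracing back from $F_n(t,0)$ gives a walk $P$ along which the arguments of $g$ sum to $z(P)$. By subadditivity, $\|r(P)\|\le F_n(t,0)$. Removing cycles and the new arc does not increase the norm. We return the path from the run with the smallest $F_n(t,0)$.

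*Quality.* Consider the correct $\sigma$, and assume that $\mu$ is a valid bound. Let $\hat z\in[1,2]^k$ be the $z$-total of the optimal walk, and let $Z=\hat z\circ M(\hat y,\varepsilon)$. Then $\operatorname{vol}Z\ge\mu$ and $g(\hat z)\le3$.

Choose a linear function $\varphi\le g$ with $\varphi(\hat z)=g(\hat z)$. For $u\in Z$,
$$g(\hat z+u)\le(2+\varepsilon)g(\hat z)-\varphi(\hat z-u)\le\varphi(\hat z+u)+3\varepsilon.\tag{3.6}$$

Let $\hat z^{(i)}$ be the $z$-total of the first $i$ arcs of the optimal walk, and let $v_i$ be the vertex reached. The set
$$\tfrac in\hat z-\hat z^{(i)}+\tfrac1{4n}Z$$
lies in $[-3,3]^k$ and has volume at least $\mu_0$. With probability at least $0.9$, each of these sets contains a portal $x_i$. We take $x_0=x_n=0$.

The installments $w_i=x_i-x_{i-1}+\hat z^{(i)}-\hat z^{(i-1)}$ sum to $\hat z$. Each has the form $w_i=(\hat z+u_i)/n$ with $u_i\in Z/2$. For $u\in Z/2$, inequality (3.6) gives
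$$g(w_i)\le g\big(\tfrac{w_i}2+\tfrac u{2n}\big)+g\big(\tfrac{w_i}2-\tfrac u{2n}\big)\le\varphi(w_i)+3\eta.\tag{3.7}$$

The shadow of $[0,(w_i,h)]$ is $\{x:g(x)+g(w_i-x)\le h\}$. For $h\ge\varphi(w_i)+4\eta$, it contains a translate of $Z/(4n)$ by (3.7), and $g(w_i)\le h-\eta$. So this interval is large, and the corresponding query is answered. The binary search loses at most another $\eta$. By induction,
$$F_i(v_i,x_i)\le\sum_{j\le i}\big(\varphi(w_j)+5\eta\big).$$
The summands are positive by (3.7), and their total is $g(\hat z)+5\varepsilon\le3$. The height limit therefore never interferes. We conclude that
$$F_n(t,0)\le\mathrm{OPT}+(2k+5)\varepsilon\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Running time.* In each call, a portal contributes at most one point to $A$ and one query. For fixed $J\in\mathcal J$ and $e$, count the portals $x$ for which $x$ or $x-z(e)$ lies in the shadow of $J$. By Chernoff's bound, this number is $O(N(\operatorname{area}J+\mu_0))$ except with probability $2^{-N\mu_0}$. For large $C$, a union bound makes it hold for all $J$ and $e$ with probability at least $0.9$, whatever the heights are.

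Lemma 3.3 then applies with $\rho=O(N)$. Any run that exceeds the resulting time bound is aborted. There are $|I|^{O(1)}\mathrm{polylog}(1/\varepsilon)$ calls in total, so choosing $\gamma<\delta/(4d)$ gives the claimed running time. The success probability is at least $0.7$. ∎

## 4 What the Norm Parameter Costs

**Theorem 4.1.** *Let $\varepsilon\le1$ and $p\in[1,\infty]$. With constants depending only on $k$, the cornered $p$-norm has $\kappa(\varepsilon)=\Theta(\varepsilon^{-(k-1)})$, and the $\ell^p$-norm has*
$$\kappa(\varepsilon)=\Theta\Big(\min\Big\{\frac1\varepsilon,\ 1+\sqrt{\frac{p-1}\varepsilon}\Big\}^{k-1}\Big).$$

*Proof.* Call $\max_j\xi_j-\min_j\xi_j$ the *spread* of $\xi$. The points of $Q$ with spread at most $S$ have volume $O(S^{k-1})$.

For the cornered norm, $\|\mathbb 1+\xi\|+\|\mathbb 1-\xi\|-2\|\mathbb 1\|$ equals the spread of $\xi$. Together with (ii), this proves the first claim and the case $p=\infty$ of the second.

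Now consider $\ell^p$ with finite $p$. For $y>0$ let $f(x)=\|y\circ x\|_p/\|y\|_p$. At $x>0$, its second derivative in direction $u$ is
$$(p-1)\,f(x)\operatorname{Var}(u_j/x_j),\tag{4.1}$$
where the index $j$ is random with probability proportional to $(y_jx_j)^p$. On $[\frac12,\frac32]^k$ this is at most $6(p-1)\|u\|_\infty^2$. Hence $M(y,\varepsilon)$ contains $\rho Q$ for $\rho=\min\{\frac12,\sqrt{\varepsilon/(6(p-1))}\}$. Property (ii) now gives the upper bound on $\kappa$.

For the lower bound take $y=\mathbb 1$, so that $f$ is the power mean. Let $\xi\in\frac12M(\mathbb 1,\varepsilon)$ have spread $S\in(0,1]$. Let $\bar x$ be the arithmetic mean of $x=\mathbb 1+\xi$. Since $f(\mathbb 1-\xi)\ge2-\bar x$, we have $f(x)-\bar x\le\varepsilon$. This remains true if we lower $p$ to $p'=\min\{p,1+1/S\}$.

On the segment from $\bar x\mathbb 1$ to $x$, the probabilities in (4.1) for $p'$ differ by factors of at most $(1+2S)^{p'}\le e^4$. For $u=x-\bar x\mathbb 1$, the numbers $u_j/x_j$ have spread at least $2S/3$. So (4.1) is $\Omega((p'-1)S^2)$ along the segment. The first derivative vanishes at $\bar x\mathbb 1$, and integrating twice yields
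$$\min\{(p-1)S^2,\ S\}=O(\varepsilon).$$
This bounds the spread on $M(\mathbb 1,\varepsilon)$ as required. ∎

The resolution also covers norms that are neither twice differentiable nor polyhedral. For $k=2$ and rational $1<q\le2$, define
$$\|y\|=y_1+y_2+\frac{|y_1-y_2|^q}{4(y_1+y_2)^{q-1}}\tag{4.2}$$
on the orthant, and extend it by taking absolute values. This function is homogeneous and convex, and its partial derivatives are at least $1/4$. So it is an admissible norm.

Its gradient is Hölder continuous of order $q-1$ away from $0$. Hence every $M(y,\varepsilon)$ contains $\Omega(\varepsilon^{1/q})Q$. At $y=\mathbb 1$ the second difference is $\Omega(|\xi_1-\xi_2|^q)$. Therefore $\kappa(\varepsilon)=\Theta(\varepsilon^{-1/q})$.

**Corollary 4.2.** *Assume SETH and fix $k\ge2$. The table gives the infimum of the exponents $x$ for which M-SP has a randomized scheme with running time $\varepsilon^{-x}|I|^{O(1)}$. All finite parameters are rational. Each entry is also a lower bound for M-MST.*

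| Norm | Exponent |
|---|---|
| cornered, $p\in[1,\infty]$ | $k-1$ |
| $\ell^p$ with fixed $1<p<\infty$ | $(k-1)/2$ |
| $\ell^p$ with $p=1+\lceil\varepsilon^{-a}\rceil$, $0<a\le1$ | $(1+a)(k-1)/2$ |
| the norm (4.2), $k=2$ | $1/q$ |

*Proof.* Combine the values of $\kappa$ with Theorems 2.1 and 3.1. In the third row the norm varies with $\varepsilon$. Theorem 3.1 still applies, because $\ell^p$ can be evaluated in time polynomial in the encoding length of $p$. The constants in Lemma 2.2 do not depend on the norm. In the grid search for Theorem 2.1, the estimate $\kappa=\Theta(\varepsilon^{-(1+a)(k-1)/2})$ takes the place of (i) and (iii). ∎

**Remark.** Let $B=2^b$. Take a path with one link for each $i<k$ and $0\le j<b$, offering the two costs $2^je_i$ and $2^je_k$. Its $B^{k-1}$ cost vectors have equal coordinate sums and entries below $kB$. For $\varepsilon=1/(kB)$, the relation $y'\le(1+\varepsilon)y$ implies $y'\le y$ by integrality, and hence $y'=y$. Every $\varepsilon$-approximate Pareto set therefore has $\Omega(\varepsilon^{-(k-1)})$ elements, although $|I|=\mathrm{polylog}(1/\varepsilon)$.

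**Conclusion.** Whenever the exponent of the norm is below $k-1$, the algorithm of Theorem 3.1 finishes on these instances, for small $\varepsilon$, before an $\varepsilon$-approximate Pareto set could be written down. In this sense it is a direct algorithm, as asked for in [6]. The cornered norms were used there to avoid the computational difficulties of $\ell^p$. Under SETH they have the largest exponent that any admissible norm can have.

## 5 Conclusion and Open Questions

For fixed $k$ and under SETH, the resolution determines the cost of approximating compromise shortest paths in every admissible norm, up to factors $\varepsilon^{-\delta}|I|^{O(1)}$. We have not optimized the polynomial in $|I|$, and the constants in Lemma 3.3 are far too large for practical use.

For spanning trees we proved only the lower bound. The algorithm relies on the sequential structure of paths, and it is open whether M-MST can also be approximated in time nearly linear in $\kappa(\varepsilon)$. A second open question is whether the random portals can be replaced by a deterministic construction with the same running time.
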